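# AN EXACT CRITERION FOR GEOMETRIC CONVERGENCE OF PICARD ITERATES OF NORMALLY N-GENERALIZED HYBRID MAPPINGS IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix the coefficients of the inequality defining normally $N$-generalized hybrid mappings. We prove that the Picard iterates of every mapping satisfying this inequality on a complete metric space converge geometrically to a fixed point if and only if no nontrivial translation or rotation of the plane satisfies it. The criterion is explicit and holds for almost all coefficients, even among those with sum zero. It also governs orbits of subexponential growth under any linear inequality among the numbers $d(T^ix,T^jy)^2$ with nonnegative coefficient sum. For normally $N$-generalized hybrid mappings that have a fixed point in a closed convex subset of a Hilbert space, the Cesàro means converge strongly if translations violate the inequality, and can fail to do so if translations satisfy it strictly. Under conditions on the coefficients and the fixed point sets, we deduce strong convergence of the iterative scheme generating method.

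*2020 Mathematics Subject Classification.* 47H09, 47H10, 47H25, 54H25.

*Key words and phrases.* Normally $N$-generalized hybrid mapping, contraction principle, Picard iteration, mean-valued iteration, iterative scheme generating method.

## 1. INTRODUCTION

In this paper, $(X,d)$ stands for a nonempty metric space, $H$ for a real Hilbert space, and $C$ for a nonempty closed convex subset of $H$. We write $F(T)$ for the fixed point set of a mapping $T$. A mapping $T:X\to X$ is *normally $N$-generalized hybrid* if

$$(1.1)\qquad \sum_{i=0}^N\alpha_i\,d(T^ix,Ty)^2+\sum_{i=0}^N\beta_i\,d(T^ix,y)^2\le0\quad\text{for all }x,y\in X,$$

where $N\ge1$ and the real coefficients satisfy $\sum_i(\alpha_i+\beta_i)\ge0$ and $\sum_i\alpha_i>0$. We always normalize them so that $\sum_i\alpha_i=1$. Individual coefficients may have either sign, and $T$ may be discontinuous.

Kondo and Takahashi [16] introduced this class in Hilbert spaces, extending the generalized hybrid mappings of Kocourek *et al.* [14]. Its theory has been modeled on that of nonexpansive mappings. Fixed points are obtained from boundedness and convexity. They are then approximated weakly by Mann-type iterations or, following Baillon [1], by the Cesàro means

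$$A_nx=\frac1n\sum_{k=0}^{n-1}T^kx.$$

Recently, Kondo combined these two procedures within the iterative scheme generating method (ISGM):

**Theorem 1.1** ([15, Corollary 5.4]). *Suppose that $S,T:C\to C$ are normally $M$- and $N$-generalized hybrid, respectively, with $F=F(S)\cap F(T)\ne\emptyset$. Starting from $x_1\in C$, let*

$$(1.2)\qquad x_{n+1}=a_ny_n+\sum_{m=1}^Mb_n^{(m)}S^mz_n+c_nA_nw_n,$$

*where the weights are nonnegative with sum one, and $y_n,z_n,w_n\in C$ are no farther than $x_n$ from any point of $F$. If*

$$(1.3)\qquad \liminf_n a_nb_n^{(m)}>0\ \ (1\le m\le M),\quad \liminf_n a_nc_n>0,\quad x_n-y_n\to0,\quad x_n-z_n\to0,$$

*then $\{x_n\}$ has a weak limit in $F$.*

Theorems of this kind treat all coefficients alike. They leave open which inequalities (1.1) really require boundedness, convexity, averaging, and the weak topology. Two obstructions are evident. A class containing a translation has members without fixed points, and a class containing a rotation has members whose iterates oscillate. By a *plane motion* we mean a translation or rotation of the Euclidean plane other than the identity. Our main result says that nothing else obstructs a contraction principle.

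**Theorem 1.2.** *Fix the coefficients in (1.1). If no plane motion satisfies (1.1), then for every complete metric space $X$, every $T:X\to X$ satisfying (1.1), and every $x\in X$, the sequence $\{T^nx\}$ converges to a fixed point at a geometric rate depending only on the coefficients. Otherwise, convergence already fails in the plane.*

The hypothesis is checked from three moments of the coefficients and the zeros of one polynomial (Lemma 3.1). It holds whenever the coefficient sum is positive, and for almost all coefficients with sum zero. In the latter case $F(T)$ can be an arbitrary nonempty closed convex set (Example 3.1). The proof first reduces any linear inequality among distances of iterates to the case of isometries. It then reduces isometries of arbitrary metric spaces to plane motions.

The closest earlier results known to us concern inequalities in the four points $x,y,Tx,Ty$ and give sufficient conditions on the coefficients. For nonnegative coefficients, see Hardy and Rogers [10] and the boundary case treated by Bogin [5]. For hybrid-type conditions, see Hasegawa *et al.* [11] and Kawasaki [13]. Theorem 1.2 is necessary and sufficient, and applies to every order $N$. Our averaging argument is modeled on the construction of eigenvectors of cone-preserving operators; see Bonsall [6].

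Section 2 collects elementary tools, and Section 3 describes the mappings under study. The main theorems are proved in Section 4. Section 5 shows what Cesàro means achieve in Hilbert spaces when rotations are allowed. Section 6 strengthens Theorem 1.1 for suitable coefficients and fixed point sets, and Section 7 lists the cases left open.

## 2. PRELIMINARIES

Let $F\subset H$ be nonempty, closed, and convex, with metric projection $P_F$. We use the inequality $\langle x-P_Fx,q-P_Fx\rangle\le0$ for $q\in F$, and the convexity of $d(\cdot,F)$.

**Lemma 2.1.** *Suppose that $\|x_{n+1}-q\|\le\|x_n-q\|$ for all $q\in F$ and all $n$.*

- (i) *The sequence $\{P_Fx_n\}$ converges strongly.*
- (ii) *If $d(x_n,F)\to0$, then $\{x_n\}$ converges strongly to some $\hat x\in F$, and $\|x_n-\hat x\|\le2d(x_n,F)$.*

Part (i) is due to Takahashi and Toyoda [19]. Part (ii) follows from $\|x_m-x_n\|\le2d(x_n,F)$ for $m\ge n$.

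**Lemma 2.2.** *Let $s,t,\varepsilon\ge0$ and $K\ge1$. If $s^2-t^2\le K\varepsilon(s+t+\varepsilon)$, then $s\le t+2K\varepsilon$.*

*Proof.* Otherwise $s+t>\varepsilon$, and so $s^2-t^2>2K\varepsilon(s+t)\ge K\varepsilon(s+t+\varepsilon)$. $\square$

Let $\mathbb T$ be the unit circle. Let $\mathcal A$ be the algebra of Laurent series $f(z)=\sum_{h\in\mathbb Z}f_hz^h$ with real, exponentially decaying coefficients. These series are holomorphic near $\mathbb T$, so an element without zeros on $\mathbb T$ is invertible in $\mathcal A$. For a sequence $D:\mathbb Z\to\mathbb R$ of polynomial growth, put

$$(f\cdot D)(h)=\sum_kf_kD(h+k).$$

Then $(fg)\cdot D=f\cdot(g\cdot D)$. This action maps constant sequences to constant sequences. If $f(1/z)=f(z)$, it also maps even sequences to even sequences.

For $0<\kappa<1$, let $v_\kappa(z)=\sum_h\kappa^{|h|}z^h$. On $\mathbb T$ this is the Poisson kernel $(1-\kappa^2)/|1-\kappa z|^2$, which is positive.

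**Lemma 2.3.** *Let $f$ be a real Laurent polynomial with $f(1)>0$. For all $\kappa$ sufficiently close to $1$, every coefficient of $fv_\kappa$ is positive, and the coefficient of $z^h$ is at most $2f(1)\kappa^{|h|}$.*

*Proof.* This coefficient equals $\kappa^{|h|}\sum_kf_k\kappa^{|h-k|-|h|}$. The finite sum tends to $f(1)$ as $\kappa\to1$, uniformly in $h$. $\square$

## 3. NONLINEAR MAPPINGS

We consider three levels of generality. The widest is a *linear condition*

$$(3.1)\qquad \sum_{i,j=0}^N\Big(a_{ij}\,d(T^ix,T^jy)^p+a'_{ij}\,d(T^ix,T^jx)^p+a''_{ij}\,d(T^iy,T^jy)^p\Big)\le0$$

for all $x,y\in X$, where $p\ge1$ and the coefficients are arbitrary real numbers. A *hybrid-type condition* is the special case

$$(3.2)\qquad \sum_{i,j=0}^Na_{ij}\,d(T^ix,T^jy)^2\le0,\qquad\text{where }\sum_{i,j}a_{ij}\ge0.$$

Finally, (1.1) is the case of (3.2) with $a_{i1}=\alpha_i$, $a_{i0}=\beta_i$, and $a_{ij}=0$ for $j\ge2$.

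Unless stated otherwise, $K$ denotes a positive constant that depends only on the condition and may change from line to line. We put

$$r_L(x)=\max_{0\le i\le L}d(x,T^ix),\qquad r(x)=r_N(x).$$

The *symbol* and the *moments* of (3.2) are

$$\varphi(z)=\sum_{i,j}a_{ij}z^{i-j},\qquad \mu_k=\sum_{i,j}a_{ij}(i-j)^k\quad(k=0,1,2).$$

In particular, $\mu_0=\varphi(1)\ge0$.

**Lemma 3.1.** *Identify the plane with $\mathbb C$.*

- (i) *A translation $x\mapsto x+b$ with $b\ne0$ satisfies (3.2) if and only if $\mu_0=\mu_1=0$ and $\mu_2\le0$.*
- (ii) *A rotation with multiplier $\lambda\in\mathbb T\setminus\{1\}$ satisfies (3.2) if and only if $\mu_0=0$ and $\varphi(\lambda)=0$.*

*Proof.* We may center the rotation at the origin. The left-hand side of (3.2) equals, respectively,

$$\mu_0|x-y|^2+2\mu_1\operatorname{Re}\big((x-y)\bar b\big)+\mu_2|b|^2\quad\text{and}\quad\mu_0(|x|^2+|y|^2)-2\operatorname{Re}\big(\varphi(\lambda)x\bar y\big).$$

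Both assertions follow because $x,y$ are arbitrary and $\mu_0\ge0$. $\square$

Suppose that $\mu_0=0$ and that translations violate (3.2). Then

$$(3.3)\qquad \varphi=\chi\psi,\qquad \chi(z)=\begin{cases}z-1&\text{if }\mu_1>0,\\ z^{-1}-1&\text{if }\mu_1<0,\\ z-2+z^{-1}&\text{if }\mu_1=0<\mu_2,\end{cases}$$

where $\psi$ is a real Laurent polynomial. Expanding $\varphi(e^t)$ at $t=0$ shows that $\psi(1)$ equals $|\mu_1|$ in the first two cases and $\mu_2/2$ in the third. Thus $\psi(1)>0$. By Lemma 2.3, we can fix $\kappa$ such that both

$$(3.4)\qquad \omega(z)=\sum_h\omega_hz^h:=\psi(1/z)v_\kappa(z)\quad\text{and}\quad\psi(z)\omega(z)$$

have positive coefficients, with $\omega_h\le K\kappa^{|h|}$.

The next lemma is an $N$-step form of condition (E) of García-Falset *et al.* [7].

**Lemma 3.2.** *Let $T:X\to X$ satisfy (1.1). Then*

$$(3.5)\qquad d(x,Ty)\le d(x,y)+Kr(x)\quad\text{for all }x,y\in X.$$

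*Consequently:*

- (i) *$d(x,T^nx)\le Kn\,r(x)$ for all $n$;*
- (ii) *if $z_n\to z$ and $r(z_n)\to0$, then $Tz=z$; in particular, $F(T)$ is closed;*
- (iii) *$d(q,Ty)\le d(q,y)$ for all $q\in F(T)$ and $y\in X$.*

*Proof.* For $w\in X$ and $i\le N$, we have $|d(T^ix,w)^2-d(x,w)^2|\le r(x)(2d(x,w)+r(x))$. Since $\sum\alpha_i=1$ and $\sum\beta_i\ge-1$, inequality (1.1) gives

$$d(x,Ty)^2-d(x,y)^2\le Kr(x)\big(d(x,Ty)+d(x,y)+r(x)\big).$$

Lemma 2.2 yields (3.5). Statement (i) follows by induction, (ii) by taking $(x,y)=(z_n,z)$, and (iii) by taking $x=q$. $\square$

When $X=C$, property (iii) implies, as is well known, that $F(T)$ is convex.

**Example 3.1.** The $(\alpha,\beta)$-generalized hybrid condition [14] is

$$(3.6)\qquad \alpha\,d(Tx,Ty)^2+(1-\alpha)\,d(x,Ty)^2\le\beta\,d(Tx,y)^2+(1-\beta)\,d(x,y)^2.$$

If $(1-\beta)^2\le\alpha-\beta$, then every metric projection $P$ in $H$ satisfies (3.6). Indeed, put $u=x-Px$, $v=y-Py$, and $e=Px-Py$. The left-hand side minus the right-hand side is

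$$-2(\alpha-\beta)\langle e,u\rangle+2\langle e,v\rangle-\big[(\alpha-\beta)\|u\|^2-2(1-\beta)\langle u,v\rangle+\|v\|^2\big].$$

This is nonpositive, since $\langle e,u\rangle\ge0\ge\langle e,v\rangle$. $\square$

**Example 3.2.** Excluding translations alone does not guarantee a fixed point, even on a closed convex set. Let $I$ be uncountable and $C=\{y\in\ell^2(I):\|y\|_\infty\le1\}$. For each $y\in C$, choose a basis vector $e(y)$ at a coordinate where $y$ vanishes, and put $Ty=-y+e(y)$. Then $T:C\to C$ and $\|Ty\|^2=\|y\|^2+1$, so $F(T)=\emptyset$. With $s=2\|x\|^2+2\|y\|^2$, we have

$$\begin{aligned}\|x-Ty\|^2+\|Tx-Ty\|^2&=s+3-2\langle e(x),Ty\rangle\le s+5,\\ \|T^3x-y\|^2+\|T^4x-y\|^2&=s+7-2\langle e(T^3x),y\rangle\ge s+5.\end{aligned}$$

Hence $T$ satisfies (1.1) with $\alpha_0=\alpha_1=\frac12$, $\beta_3=\beta_4=-\frac12$, and all other coefficients zero. Here $\mu_0=0$, $\mu_1=-4$, and $\varphi(-1)=0$. $\square$

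## 4. MAIN RESULTS

We treat the conditions (3.1), (3.2), and (1.1) in this order. For $\rho>0$, a *$\rho$-similarity* is a self-mapping of a metric space with $d(Tx,Ty)=\rho\,d(x,y)$ for all $x,y$. An *isometry* is a $1$-similarity; surjectivity is not required. Put

$$\tau(x)=\limsup_{n\to\infty}d(T^nx,T^{n+1}x)^{1/n}.$$

The orbit of $x$ has *subexponential growth* if $\tau(x)\le1$. Every bounded orbit has this property.

**Theorem 4.1.** *Fix a linear condition (3.1) and $\rho>0$. The following statements are equivalent.*

- (i) *Every $\rho$-similarity of a metric space that satisfies (3.1) is the identity.*
- (ii) *There are $L\in\mathbb N$, $K>0$, and $\theta\in(0,\rho)$, depending only on (3.1) and $\rho$, such that whenever $T$ satisfies (3.1) on a metric space and $\tau(x)\le\rho$,*

$$d(T^nx,T^{n+1}x)\le K\theta^nr_L(x)\quad\text{for all }n\ge0.$$

*Proof.* A $\rho$-similarity satisfies $d(T^nx,T^{n+1}x)=\rho^nd(x,Tx)$, so (ii) implies (i).

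Assume (i). Write $x_t=T^tx$ and $\delta_t=d(x_t,x_{t+1})^p$. We claim that there is an integer $L\ge2$ such that

$$(4.1)\qquad \sum_{t\ge0}\rho^{-pt}\delta_t\le L\sum_{t<L}\rho^{-pt}\delta_t$$

for every $T$ satisfying (3.1) and every $x$ with $\tau(x)\le\rho$.

Suppose not. For each $m\ge2$, take an orbit that violates (4.1) with $L=m$; we suppress its dependence on $m$. By monotone convergence, there is $\lambda_m\in(\rho^p,\rho^p+1/m)$ with

$$(4.2)\qquad Z_m:=\sum_{t\ge0}\lambda_m^{-t}\delta_t>m\sum_{t<m}\rho^{-pt}\delta_t.$$

Thus $Z_m>0$, and $Z_m<\infty$ because $\tau(x)\le\rho$. For integers $k,l\ge0$, define

$$E_m(k,l)=\frac1{Z_m}\sum_{t\ge0}\lambda_m^{-t}d(x_{k+t},x_{l+t})^p.$$

We have $E_m(0,1)=1$ and $E_m(k,k+1)\le\lambda_m^k$. By Minkowski's inequality, $E_m^{1/p}$ is a pseudometric on the nonnegative integers, and each $E_m(k,l)$ is bounded in $m$. Since (3.1) is linear in the $p$th powers of the distances, the shift $k\mapsto k+1$ satisfies (3.1) for this pseudometric. Moreover,

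$$E_m(k+1,l+1)=\lambda_m\big(E_m(k,l)-Z_m^{-1}d(x_k,x_l)^p\big).$$

By (4.2), $\delta_t/Z_m\le\rho^{pt}/m$ for $t<m$. Hence $Z_m^{-1}d(x_k,x_l)^p\to0$ for fixed $k,l$.

Let $E$ be the pointwise limit of a subsequence of $\{E_m\}$. Then $E^{1/p}$ is a pseudometric with

$$E(0,1)=1,\qquad E(k+1,l+1)=\rho^pE(k,l).$$

After identifying points at distance zero, the shift becomes a $\rho$-similarity that satisfies (3.1) and is not the identity. This contradiction proves (4.1).

Now put $R_n=\sum_{t\ge n}\rho^{-pt}\delta_t$. By (4.1), $R_0\le Kr_L(x)^p$. Applying (4.1) to $T^nx$ gives $R_n\le L(R_n-R_{n+L})$, that is, $R_{n+L}\le(1-1/L)R_n$. Therefore

$$\rho^{-pn}\delta_n\le R_n\le(1-1/L)^{\lfloor n/L\rfloor}R_0,$$

and (ii) follows. $\square$

**Remark 4.1.** In particular, the values in $(0,\infty)$ taken by $\tau$ over the whole class (3.1) are exactly the ratios of the nonidentity similarities in that class.

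For hybrid-type conditions, it is enough to test isometries of the plane.

**Theorem 4.2.** *Fix a hybrid-type condition (3.2). The following statements are equivalent.*

- (i) *No plane motion satisfies (3.2).*
- (ii) *Every isometry of a metric space that satisfies (3.2) is the identity.*
- (iii) *There are $L\in\mathbb N$, $K>0$, and $\theta\in(0,1)$ such that $d(T^nx,T^{n+1}x)\le K\theta^nr_L(x)$ for all $n$, whenever $T$ satisfies (3.2) on a metric space and the orbit of $x$ has subexponential growth.*

*Proof.* Statements (ii) and (iii) are equivalent by Theorem 4.1, and (ii) clearly implies (i).

Assume (i). Let $T$ be an isometry satisfying (3.2), fix $x$, and put $D(h)=d(x,T^{|h|}x)^2$ for $h\in\mathbb Z$. Then $D$ is even, $0\le D(h)\le h^2D(1)$, and $d(T^kx,T^lx)^2=D(k-l)$. Applying (3.2) to all pairs $(T^kx,T^lx)$ gives

$$(4.3)\qquad \varphi\cdot D\le0\quad\text{on }\mathbb Z.$$

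We show that $D=0$.

Suppose first that $\mu_0>0$. By Lemma 2.3, $\varphi v_\kappa$ has positive coefficients for some $\kappa$. Since $(\varphi v_\kappa)\cdot D=v_\kappa\cdot(\varphi\cdot D)\le0$ and $D\ge0$, we obtain $D=0$.

Suppose next that $\mu_0=0$. Using (3.3) and (3.4), put $E=(\psi\omega)\cdot D$. The series $\psi\omega$ has positive coefficients and is invariant under $z\mapsto1/z$, so $E$ is nonnegative and even. From (4.3),

$$\chi\cdot E=\omega\cdot(\varphi\cdot D)\le0.$$

If $\mu_1\ne0$, this says that $E$ is monotone, and an even monotone sequence is constant. If $\mu_1=0$, it says that $E$ is concave, and a nonnegative concave sequence on $\mathbb Z$ is constant.

By (i) and Lemma 3.1, $\psi$ has no zero on $\mathbb T\setminus\{1\}$, and $\psi(1)>0$. Hence $\psi\omega=|\psi|^2v_\kappa$ does not vanish on $\mathbb T$ and is invertible in $\mathcal A$. It follows that $D=(\psi\omega)^{-1}\cdot E$ is constant. As $D(0)=0$, we again obtain $D=0$. Thus $Tx=x$. $\square$

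A growth assumption is necessary in (iii): the mapping $Tx=2x$ on $\mathbb R$ satisfies $4|x-y|^2-|Tx-Ty|^2\le0$. For (1.1), however, it holds automatically. This gives the following precise form of Theorem 1.2.

**Theorem 4.3.** *Fix the coefficients in (1.1). The following statements are equivalent.*

- (i) *No plane motion satisfies (1.1).*
- (ii) *Either $\mu_0>0$, or else $\mu_0=0$, $\varphi$ has no zero on $\mathbb T\setminus\{1\}$, and at least one of $\mu_1\ne0$ and $\mu_2>0$ holds.*
- (iii) *There are $K>0$ and $\theta\in(0,1)$ such that, for every complete metric space $X$, every $T:X\to X$ satisfying (1.1), and every $x\in X$, some $\hat x\in F(T)$ satisfies*

$$d(T^nx,\hat x)\le K\theta^nr(x)\quad\text{for all }n\ge0.$$

- (iv) *Every orbit of every self-mapping of the plane satisfying (1.1) converges.*

*Proof.* Lemma 3.1 gives the equivalence of (i) and (ii). The implications (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i) are clear.

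Assume (i). By Lemma 3.2(i), every orbit has subexponential growth and $r_L(x)\le KL\,r(x)$. Theorem 4.2 yields $d(T^nx,T^{n+1}x)\le K\theta^nr(x)$. Hence $\{T^nx\}$ converges at the stated rate to some $\hat x$, and $r(T^nx)\to0$. By Lemma 3.2(ii), $\hat x\in F(T)$. $\square$

**Remark 4.2.** Among coefficients with $\mu_0=0$, statement (ii) fails only on a set of measure zero. Indeed, $z\varphi(z)/(z-1)$ depends affinely on the coefficients and ranges over all real polynomials of degree at most $N$. If (ii) fails, this polynomial has a zero on $\mathbb T$, which it shares with its reversal. Their resultant then vanishes, and this is a nontrivial algebraic condition.

**Corollary 4.1.** *The Picard iterates of every $(\alpha,\beta)$-generalized hybrid mapping (3.6) on every complete metric space converge geometrically to a fixed point if and only if $(\alpha,\beta)$ lies neither on the line $\alpha+\beta=1$ nor on the ray $\alpha=\beta+1$, $\beta\ge0$.*

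*Proof.* Apply Theorem 4.3 with $\mu_0=0$, $\mu_1=\alpha-\beta-1$, $\mu_2=1-\alpha-\beta$, and $\varphi(z)=(1-z)(\beta+(1-\alpha)z^{-1})$. $\square$

The nonexpansive, hybrid, and nonspreading classes correspond to $(1,0)$, $(\frac32,\frac12)$, and $(2,1)$. All three lie on the exceptional ray.

**Corollary 4.2.** *Let $T_1,\dots,T_m$ be commuting self-mappings of a complete metric space. Suppose that each satisfies an inequality (1.1) that no plane motion satisfies. Then they have a common fixed point.*

*Proof.* If $F(T_1)\cap\dots\cap F(T_k)$ is nonempty, it is a complete metric space invariant under $T_{k+1}$. Apply Theorem 4.3 inductively. $\square$

## 5. APPLICATION TO CESÀRO MEANS

In this section, $T:C\to C$ satisfies (1.1), and rotations are no longer excluded. For $x\in C$, we write $x_k=T^kx$.

**Lemma 5.1.** *Let $\mu_0=0$, $x\in C$, $n\ge1$, and $z=A_nx$. Put*

$$R=R_n(x)=\max\{\|x_k-z\|:0\le k\le N\text{ or }n\le k\le n+N\}.$$

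*Then*

$$(5.1)\qquad \|Ty-z\|^2-\|y-z\|^2\le\frac{KR}n\big(\|Ty-z\|+\|y-z\|+R\big)\quad\text{for all }y\in C,$$

*and $r(z)\le KR/\sqrt n$.*

*Proof.* Put $\Phi_i(y)=\frac1n\sum_{k<n}\|x_{k+i}-y\|^2$. Then $\Phi_0(y)=\Phi_0(z)+\|y-z\|^2$. For $i\le N$,

$$|\Phi_i(y)-\Phi_0(y)|=\frac1n\Big|\sum_{k<i}\big(\|x_{n+k}-y\|^2-\|x_k-y\|^2\big)\Big|\le\frac Nn\big(R^2+4R\|y-z\|\big).$$

Averaging (1.1) over $x_0,\dots,x_{n-1}$ gives $\sum_i\alpha_i\Phi_i(Ty)+\sum_i\beta_i\Phi_i(y)\le0$, and (5.1) follows. By Lemma 2.2 with $\varepsilon=R/\sqrt n$, we have $\|Ty-z\|\le\|y-z\|+KR/\sqrt n$. Apply this to $y=z,Tz,\dots,T^{N-1}z$. $\square$

The next lemma is proved by a frequency-domain argument, in the spirit of integral quadratic constraints [18].

**Lemma 5.2.** *Suppose that translations violate (1.1), $\mu_0=0$, and $\mu_1>-2$. For every $x\in C$, there are vectors $m_t\in H$ such that, for all $t\ge0$ and $n\ge1$,*

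$$(5.2)\qquad \|m_t-x_t\|\le Kr(x_t),\qquad \sum_{t\ge0}\|m_{t+1}-m_t\|^2\le Kr(x)^2,\qquad \sum_{t<n}r(x_t)^2\le Kn\,r(x)^2.$$

*Proof.* We use (3.3) and (3.4). The exponents of $\varphi$ lie between $-1$ and $N$. Hence, for some $e\in\{0,1\}$, the function $\Psi(z)=z^e\psi(z)/\psi(1)$ is a polynomial $\sum_{i=0}^N\Psi_iz^i$ with $\Psi(1)=1$. Put $m_t=\sum_i\Psi_ix_{t+i}$. The first inequality in (5.2) is immediate.

Set $x_t=x$ for $t<0$ and $u_t=x_{t+1}-x_t$. For $h\in\mathbb Z$, let $h^\pm=\max\{\pm h,0\}$ and

$$I_h(t)=\sum_{i,j}a_{ij}\|x_{t+h^++i}-x_{t+h^-+j}\|^2.$$

We have $I_h(t)\le0$ for $t\ge0$, and $I_h(t)=0$ for $t<-|h|-N$. For the remaining $t$, Lemma 3.2(i) gives $I_h(t)\le K(1+|h|)^2r(x)^2$. Fix $\rho_0>1$ with $\kappa\rho_0^2<1$. Then

$$(5.3)\qquad J(\rho):=\sum_h\omega_h\sum_{t\in\mathbb Z}\rho^{-2t}I_h(t)\le Kr(x)^2\quad(1<\rho\le\rho_0).$$

The series converges absolutely, because the orbit grows at most linearly.

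In the complexification of $H$, let $U(z)=\sum_{t\ge0}u_tz^{-t}$ for $|z|>1$. For $k,l\ge0$,

$$\sum_{t\in\mathbb Z}(x_{t+k}-x_{t+l})z^{-t}=\frac{z^k-z^l}{z-1}\,U(z).$$

By Parseval's identity, $J(\rho)$ is the mean value of $Q(z)\|U(z)\|^2$ on the circle $|z|=\rho$, where

$$Q(z)=\sum_h\omega_h\sum_{i,j}a_{ij}\left|\frac{z^{h^++i}-z^{h^-+j}}{z-1}\right|^2.$$

The quotients are polynomials. This series and its first partial derivatives converge uniformly for $|z|\le\rho_0$, so $Q$ is continuously differentiable there.

We now bound $Q$ from below. For $\zeta\in\mathbb T$,

$$(5.4)\qquad |\rho\zeta-1|^2Q(\rho\zeta)=\sum_{h,i,j}\omega_ha_{ij}\big(\rho^{2(h^++i)}+\rho^{2(h^-+j)}-2\rho^{|h|+i+j}\operatorname{Re}\zeta^{h+i-j}\big).$$

At $\rho=1$, the right-hand side is

$$-2\operatorname{Re}\big(\omega(\zeta)\varphi(\zeta)\big)=-2|\psi(\zeta)|^2v_\kappa(\zeta)\operatorname{Re}\chi(\zeta).$$

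Since $-2\operatorname{Re}\chi(\zeta)$ equals $|\zeta-1|^2$ or $2|\zeta-1|^2$, we have $Q=|\psi|^2v_\kappa$ or $Q=2|\psi|^2v_\kappa$ on $\mathbb T$. This includes $\zeta=1$, by continuity.

Let $\zeta\in\mathbb T$ be a zero of $\psi$. Then $\zeta\ne1$ and $\varphi(\zeta)=\omega(\zeta)=Q(\zeta)=0$. The derivative of (5.4) with respect to $\rho$ at $\rho=1$ is therefore

$$2\sum_{h,i,j}\omega_ha_{ij}(|h|+i+j)\big(1-\operatorname{Re}\zeta^{h+i-j}\big)=2\omega(1)\sum_{i,j}a_{ij}(i+j)=2\omega(1)(\mu_1+2)>0.$$

Thus the radial derivative of $Q$ is bounded below by a positive constant near each of the finitely many zeros of $\psi$ on $\mathbb T$. At all other points of $\mathbb T$, $Q$ is positive. By compactness, there are $c>0$ and $\rho_1\in(1,\rho_0]$ such that

$$Q(\rho\zeta)\ge c\big(\rho-1+|\psi(\zeta)|^2\big)\quad(1\le\rho\le\rho_1,\ \zeta\in\mathbb T).$$

In the same range, $|\Psi(\rho\zeta)|^2\le K(\rho-1+|\psi(\zeta)|^2)$. Using (5.3) and Parseval's identity once more, we obtain

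$$(\rho-1)\sum_{t\ge0}\rho^{-2t}\|u_t\|^2+\sum_{t\ge0}\rho^{-2t}\|m_{t+1}-m_t\|^2\le Kr(x)^2\quad(1<\rho\le\rho_1).$$

Letting $\rho\downarrow1$ gives the second inequality in (5.2). Taking $\rho=1+(\rho_1-1)/n$ gives $\sum_{t<n}\|u_t\|^2\le Kn\,r(x)^2$ for every $n$. The third inequality follows, since $r(x_t)^2\le N\sum_{i<N}\|u_{t+i}\|^2$. $\square$

We introduce the following condition on the coefficients:

**(R)** Translations violate (1.1), and either $\mu_1>-2$ or no nontrivial rotation satisfies (1.1).

**Theorem 5.1.** *Let $T:C\to C$ satisfy (1.1), and assume* (R). *Then $F(T)\ne\emptyset$, and for all $x\in C$ and $n\ge1$,*

$$(5.5)\qquad d(x,F(T))\le Kr(x),\qquad d(A_nx,F(T))\le\frac K{\sqrt n}\,d(x,F(T)).$$

*Proof.* If no nontrivial rotation satisfies (1.1), Theorem 4.3 gives $\hat x\in F(T)$ with $\|A_nx-\hat x\|\le Kr(x)/n$ for all $n$. Since $r(x)\le2d(x,F(T))$ by Lemma 3.2(iii), both inequalities follow.

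Otherwise $\mu_0=0$ and $\mu_1>-2$, so Lemma 5.2 applies. Let $n\ge N$ and $0\le k\le2n$. By (5.2), $\sum_{t\ge0}\|m_{t+k}-m_t\|^2\le Kk^2r(x)^2$, and hence

$$\frac1{n^2}\sum_{t<n^2}\|x_{t+k}-x_t\|^2\le\frac K{n^2}\sum_{t<n^2}\big(r(x_{t+k})^2+\|m_{t+k}-m_t\|^2+r(x_t)^2\big)\le Kr(x)^2.$$

By convexity, the same bound holds with $A_nx_t$ in place of $x_{t+k}$. The maximum defining $R_n(x_t)$ has at most $2N+2$ terms, so the mean of $R_n(x_t)^2$ over $t<n^2$ is also at most $Kr(x)^2$. By Lemma 5.1, some $t<n^2$ satisfies $r(A_nx_t)\le Kr(x)/\sqrt n$.

Fix $n$, depending only on the coefficients, so that this last bound is at most $r(x)/2$. Together with Lemma 3.2(i), this shows that every $x\in C$ admits $x'\in C$ with

$$r(x')\le\tfrac12r(x),\qquad\|x'-x\|\le Kr(x).$$

Repeating this step produces a Cauchy sequence whose limit lies within $Kr(x)$ of $x$. The limit is a fixed point by Lemma 3.2(ii), which proves the first inequality in (5.5).

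For any $n$, Lemma 3.2(iii) gives $R_n(x)\le2d(x,F(T))$. The second inequality now follows from the first and Lemma 5.1. $\square$

Example 3.2 shows that the second part of (R) cannot be omitted. Once a fixed point is given, however, it is not needed for the strong mean ergodic theorem.

**Theorem 5.2.** *Let $T:C\to C$ satisfy (1.1), with $F(T)\ne\emptyset$. If translations violate (1.1), then for every $x\in C$ the means $A_nx$ converge strongly to $\hat x=\lim_kP_{F(T)}T^kx$.*

*Proof.* Write $F=F(T)$. The limit $\hat x$ exists by Lemma 2.1. For $q\in F$, the projection inequality gives

$$\langle x_k-\hat x,q-\hat x\rangle\le\big(\|x_k-P_Fx_k\|+\|q-\hat x\|\big)\|P_Fx_k-\hat x\|.$$

Averaging over $k<n$, we obtain

$$(5.6)\qquad \limsup_n\langle A_nx-\hat x,q_n-\hat x\rangle\le0\quad\text{for every bounded sequence }\{q_n\}\subset F.$$

If (R) holds, take $q_n=P_FA_nx$. Then $A_nx-q_n\to0$ by (5.5), so $A_nx\to\hat x$.

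The remaining case is $\mu_0=0$ and $\mu_1\le-2$. We first recall why $A_nx\rightharpoonup\hat x$. The left-hand side of (5.1) is affine in $z$. If $q$ is a weak cluster point of $\{A_nx\}$, then taking $y=q$ and passing to the limit gives $Tq=q$. By (5.6), $q=\hat x$.

Translate so that $\hat x=0$. By Abel summation,

$$(5.7)\qquad \frac1n\sum_{l\ge0}h(l/n)x_l\rightharpoonup0\quad\text{for every smooth compactly supported }h.$$

Since $\|x_k\|$ is nonincreasing, the numbers $e_k=\|x_k\|^2-\|x_{k+N}\|^2$ are nonnegative and summable. Expanding (1.1) at $(x_k,x_l)$ and using $\mu_0=0$ gives

$$(5.8)\qquad -\sum_{i,j}a_{ij}\langle x_{k+i},x_{l+j}\rangle\le K(e_k+e_l).$$

Put $\Gamma=\sum_{i,j}a_{ij}i=\mu_1+1\le-1$, and note that $\sum_{i,j}a_{ij}j=1$. For a smooth $f\ge0$ with compact support in $(0,1)$, define

$$g(s,t)=\int_0^\infty f(s-\Gamma\xi)f(t-\xi)\,d\xi.$$

Then $g$ is smooth and nonnegative, and $\Gamma\partial_sg+\partial_tg=f(s)f(t)$. In the half-plane $s\ge-1$, it vanishes unless $s<1$ and $0<t<3$.

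Multiply (5.8) by $n^{-1}g(k/n,l/n)$ and sum over $k,l\ge0$. The right-hand side is at most $K_f\sum_ke_k$, where $K_f$ depends only on $f$ and the coefficients. After shifting indices, the left-hand side is

$$-\frac1n\sum_{k,l\ge0}\langle x_k,x_l\rangle\sum_{i,j}a_{ij}\,g\Big(\frac{k-i}n,\frac{l-j}n\Big)+o(1).$$

Indeed, the added terms with $l<j$ vanish. Each added row with $k<i$ contributes a constant multiple of $\langle x_k,\frac1n\sum_lg(0,l/n)x_l\rangle+O(1/n)$, which tends to zero by (5.7).

By Taylor's formula, the inner sum over $i,j$ equals $-n^{-1}f(k/n)f(l/n)+O(n^{-2})$. Only $O(n^2)$ pairs $(k,l)$ contribute. Therefore

$$\limsup_n\Big\|\frac1n\sum_kf(k/n)x_k\Big\|^2\le K_f\sum_{k\ge0}e_k.$$

Replacing $x$ by $T^mx$ changes neither $\hat x$ nor the left-hand side, and it replaces the series by its tail. Hence the left-hand side is zero, and

$$\limsup_n\|A_nx\|\le\|x\|\int_0^1|1-f(s)|\,ds.$$

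The integral can be made arbitrarily small. $\square$

We next prove a converse when translations satisfy (1.1) strictly. For nonexpansive and firmly nonexpansive mappings, failure of strong mean convergence is known; see Krengel and Lin [17] and Bauschke and Tung [3, 4]. Here the mapping must also satisfy a prescribed inequality (1.1). We use the path of Hundal [12] and an inductive choice of weights in the spirit of [8, 9].

**Theorem 5.3.** *Suppose that the coefficients in (1.1) satisfy $\mu_0=\mu_1=0$ and $\mu_2<0$. Then some self-mapping $T$ of the closed unit ball of $\ell^2$ satisfies (1.1) and $T0=0$, and has an orbit whose Cesàro means do not converge strongly.*

*Proof.* Let $C$ be the ball. Given unit vectors $g_k$ and weights $\varepsilon_k\ge0$ with $\sum_{k\ge0}\varepsilon_k\le\varepsilon\le\frac12$, put

$$Vx=\sum_k\varepsilon_k\langle x,g_k\rangle_+^2\,g_k,\qquad Tx=x-Vx,$$

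where $s_+=\max\{s,0\}$. We first show that all these mappings satisfy (1.1) if $\varepsilon$ is small.

For $s,t\in[-1,1]$, checking the possible signs shows that both $(s_+^2-t_+^2)^2$ and $s_+^2(s-t)^2$ are at most $2(s_+^2-t_+^2)(s-t)$. Fix $x,y\in C$ and put $\gamma=\langle x-y,Vx-Vy\rangle\ge0$. The Cauchy–Schwarz inequality yields

$$(5.9)\qquad \|Vx-Vy\|\le\sqrt{2\varepsilon\gamma},\qquad\sum_k\varepsilon_k\langle x,g_k\rangle_+|\langle x-y,g_k\rangle|\le\sqrt{2\varepsilon\gamma}.$$

Hence $V$ is $2\varepsilon$-Lipschitz and

$$(5.10)\qquad \|Tx-Ty\|^2\le\|x-y\|^2-\gamma.$$

As $T0=0$, the mapping $T$ sends $C$ into itself. If $x'\in C$ and $\|x'-x\|\le\delta$, the second inequality in (5.9) gives

$$(5.11)\qquad |\langle x-y,Vx'-Vx\rangle|\le2\delta\sqrt{2\varepsilon\gamma}+2\varepsilon\delta^2.$$

Put $u=Vx$ and $\xi_i=\sum_{l<i}(Vx-VT^lx)$. For $i\le N$ and $j\in\{0,1\}$,

$$T^ix-T^jy=\big(x-y-(i-j)u\big)+j(Vy-Vx)+\xi_i.$$

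Since $\|T^lx-x\|\le l\|u\|$, we have $\|\xi_i\|\le K\varepsilon\|u\|$. By (5.11), $|\langle x-y,\xi_i\rangle|\le K\sqrt\varepsilon(\gamma+\|u\|^2)$. Expanding the squares and using $\mu_0=\mu_1=0$, $\sum a_{ij}j=1$, and (5.9), we obtain

$$\sum_{i,j}a_{ij}\|T^ix-T^jy\|^2\le\mu_2\|u\|^2-2\gamma+K\sqrt\varepsilon\,(\gamma+\|u\|^2).$$

We fix $\varepsilon$ so small that the right-hand side is always nonpositive.

Next we choose the vectors. Let $\{e_m\}$ be the standard basis. Divide the quarter circle from $e_m$ to $e_{m+1}$ into $2^m$ equal arcs, and list all division points in order as $p_0=e_1,p_1,\dots$. If $p_k=\cos\phi\,e_m+\sin\phi\,e_{m+1}$ with $0\le\phi<\pi/2$, put $g_k=\sin\phi\,e_m-\cos\phi\,e_{m+1}$. Let $\vartheta_k$ be the angle between $p_k$ and $p_{k+1}$. Then

$$p_{k+1}=\cos\vartheta_k\,p_k-\sin\vartheta_k\,g_k,\qquad\langle p_k,g_l\rangle\le0\ \ (l\le k),\qquad p_k\rightharpoonup0.$$

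Since $\sum\vartheta_k^2<\infty$, the numbers $\eta_k=\frac12\prod_{l<k}\cos\vartheta_l$ have a positive lower bound.

Let $T_k$ be the mapping formed with positive weights $\varepsilon_0,\dots,\varepsilon_k$ only. The $T_k$-orbit of $e_1$ lies in a finite-dimensional space. By (5.10) with $y=0$, it has a cluster point $y_k$ with $\langle y_k,g_l\rangle\le0$ for all $l\le k$. This point is fixed, so the whole orbit converges to it. Moreover, $\langle T_k^ne_1,p_k\rangle$ is nondecreasing in $n$.

We choose the weights inductively so that $\langle y_k,p_k\rangle>\eta_k$. For $k=0$ this holds with $\varepsilon_0=\varepsilon/2$. If it holds for $k$, then $\langle y_k,p_{k+1}\rangle>\eta_{k+1}$. Hence, for some $n_k>k$, the means of $T_k$ satisfy

$$(5.12)\qquad \langle A_{n_k}e_1,p_{k+1}\rangle>\eta_{k+1}.$$

Adding further weights changes the $n$th iterate by at most $n\sum_{l>k}\varepsilon_l$. We require this tail to be so small that (5.12) persists. Then (5.12) holds for $T_{k+1}$, and monotonicity gives $\langle y_{k+1},p_{k+1}\rangle>\eta_{k+1}$. This completes the induction.

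The final mapping $T$ satisfies (5.12) for every $k$. Since $p_k\rightharpoonup0$, the sequence $\{A_ne_1\}$ cannot converge strongly. $\square$

## 6. APPLICATION TO THE ITERATIVE SCHEME GENERATING METHOD

Under (R), the mean-valued term in (1.2) eventually contracts the distance to $F(T)$. The first consequence needs none of the conditions in (1.3).

**Corollary 6.1.** *Let $S$, $T$, and $F$ be as in Theorem 1.1, and let $\{x_n\}$ be generated by (1.2). Suppose that the coefficients of $T$ satisfy* (R), *that $F(T)\subset F(S)$, and that $\sum_nc_n=\infty$. Then $\{x_n\}$ converges strongly to some $\hat x\in F$, and*

$$\|x_n-\hat x\|\le K\exp\Big(-\frac12\sum_{k<n}c_k\Big)\,d(x_1,F).$$

*Proof.* Here $F=F(T)$. By Lemma 3.2(iii), none of $y_n$, $S^mz_n$, $A_nw_n$, and hence $x_{n+1}$, is farther than $x_n$ from any point of $F$. By (5.5) and the convexity of $d(\cdot,F)$,

$$d(x_{n+1},F)\le\Big(1-c_n+\frac{Kc_n}{\sqrt n}\Big)d(x_n,F).$$

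For $n\ge4K^2$, the factor is at most $e^{-c_n/2}$. The earlier steps do not increase the distance, so Lemma 2.1(ii) gives the result. $\square$

The inclusion $F(T)\subset F(S)$ holds when $S=T$. It also holds when the coefficients of $T$ have positive sum, since $F(T)$ is then a singleton and $F\ne\emptyset$.

For general pairs, we use bounded regularity in the sense of Bauschke and Borwein [2]. The pair $F(S),F(T)$ is *boundedly regular* if every bounded sequence whose distances to both sets tend to zero also has distance to $F$ tending to zero.

**Corollary 6.2.** *In addition to the hypotheses of Theorem 1.1, suppose that the coefficients of both $S$ and $T$ satisfy* (R) *and that the pair $F(S),F(T)$ is boundedly regular. Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* As in [15], for $q\in F$ the identity for the squared norm of a convex combination gives

$$\sum_ma_nb_n^{(m)}\|y_n-S^mz_n\|^2+a_nc_n\|y_n-A_nw_n\|^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2.$$

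By (1.3), $z_n-S^mz_n\to0$ for $1\le m\le M$, and $x_n-A_nw_n\to0$. Applying (5.5) to $S$ and $T$ yields $d(z_n,F(S))\to0$ and $d(A_nw_n,F(T))\to0$. Thus the distances from $x_n$ to both sets tend to zero. Bounded regularity and Lemma 2.1(ii) complete the proof. $\square$

## 7. CONCLUDING REMARKS

We have determined, for every order $N$, which normally $N$-generalized hybrid inequalities force convergence of the Picard iterates. Unless a plane motion satisfies the inequality, convergence is geometric in every complete metric space. In Hilbert spaces, Cesàro means remove the obstruction caused by rotations: if translations violate the inequality and a fixed point exists, the means converge strongly.

Theorem 4.3 covers all coefficients, but the Hilbert space results leave two cases open. First, Theorems 5.2 and 5.3 do not classify strong mean convergence on the boundary $\mu_0=\mu_1=\mu_2=0$, which contains the nonexpansive inequality. Second, when a nontrivial rotation satisfies (1.1) and $\mu_1\le-2$, fixed points may fail to exist (Example 3.2), and we have not determined for which of these coefficients the conclusion of Theorem 5.1 holds.
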